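# Optimal Progress on the Noisy Parabolic Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many evaluations the best algorithm needs in order to first sample a point of fitness $F$ on a parabolic ridge with unknown axis, for fixed dimension $N\ge4$ and $F\to\infty$. The noise is Gaussian, and its strength is a polynomial with nonnegative coefficients in the distance from the axis. Algorithms may sample anywhere and may know both that polynomial and the curvature of the ridge. Uniform noise alone costs at most $N+2$ evaluations, and cubic noise alone costs of order $N\ln\ln F$. Their sum, like quadratic noise, costs of order $N\ln F/\ln(1+Q)$, where $Q>1/N$ is determined by the least ratio of noise strength to squared distance. The implied constants depend only on the degree of the polynomial and tend to one as $N$ and $Q$ grow. With pairwise comparisons only, the optimal order in that case is $N(1+1/Q)\ln F$. In particular, as the noise level grows the cost saturates at order $N^2\ln F$.

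**Keywords:** Evolution strategies, ridge functions, noise, lower bounds, Fisher information, Hardy's inequality

## 1. Introduction

Ridge functions test whether a search strategy can find a direction of improvement and follow it over a long distance. Noise that grows with the distance from the ridge axis makes the task a delicate one. Samples taken far from the axis carry a strong signal about its position, but they are also the least reliable.

Most of what is known concerns particular strategies. Oyman and Beyer [12] compute the progress rate of the $(\mu/\mu,\lambda)$-ES on the parabolic ridge. Arnold and Beyer [1] add uniform, quadratic, and cubic noise. In the limit of infinite dimension they find that the progress per generation is bounded, that quadratic noise above a threshold defeats every constant mutation strength, and that cumulative step length adaptation has such a threshold for all three types of noise. They suggest that learning the direction of the axis, as the CMA-ES [9] does, should help. Arnold and MacLeod [2] compare further adaptation mechanisms. These analyses do not say which of the limitations belong to the problem and which to the strategy.

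Bounds that hold for all algorithms are available for functions with a finite optimum. If the noise does not vanish there, then the error decreases polynomially [10, 16]; for quadratic functions, Shamir [14] finds the order $N^2/t$ after $t$ evaluations. For noise that does vanish at the optimum, Jebalia, Auger, and Hansen [11] and Cauwet [4] give conditions for the log-linear convergence of evolution strategies. Teytaud and Gelly [15] bound the speed of comparison-based algorithms by a counting argument that takes no account of noise. No bounds for arbitrary algorithms on the noisy ridge appear to have been published.

This paper derives matching upper and lower bounds for every noise strength that is a polynomial with nonnegative coefficients in the distance from the axis. That class contains the three models of [1] and all of their sums. For $N\ge4$, Gaussian noise, known ridge and noise parameters, and large $F$, the number of evaluations needed to first sample a point of fitness $F$ is as follows.

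| Case | Examples | Evaluations |
|---|---|---|
| A: quadratic or mixed | quadratic; uniform plus cubic | order $N\ln F/\ln(1+Q)$ |
| A, pairwise comparisons only | as above | order $N(1+1/Q)\ln F$ |
| B: subquadratic | uniform | $N-2$ to $N+2$ |
| C: superquadratic | cubic | order $N\ln\ln F$ |

The quantity $Q$ is defined in Eq. (2). Case A is the main result. It shows that two types of noise that are almost harmless separately are costly together. It also shows that exponential progress is possible even if the noise is bounded away from zero everywhere. On a ridge, an algorithm can remain at the distance where the relative noise is least, and it is the noise at that distance that sets the rate.

Section 2 defines the problem and proves an inequality for adaptively chosen distance measurements. Section 3 uses it to obtain the lower bounds, which apply to all evolution strategies, including the CMA-ES. Section 4 constructs algorithms that attain them. Section 5 discusses the results and their limitations.

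## 2. Preliminaries

This section first introduces the optimisation problem and the measure of performance. It then extends Hardy's inequality to the form required in Section 3.

### 2.1. The Ridge with Unknown Axis

Let $N\ge4$, $d>0$, and $a=d/N$. An *instance* consists of a point $\mathbf o\in\mathbb R^N$ with $\|\mathbf o\|\le1$ and a unit vector $\mathbf u$. With $P$ the orthogonal projection onto $\mathbf u^\perp$, let

$$L(\mathbf x)=\mathbf u\cdot(\mathbf x-\mathbf o),\qquad \mathbf w(\mathbf x)=P(\mathbf x-\mathbf o),\qquad r(\mathbf x)=\|\mathbf w(\mathbf x)\|.$$

The fitness and the result of an evaluation are

$$f(\mathbf x)=L-ar^2,\qquad f_\epsilon(\mathbf x)=f(\mathbf x)+S(r)\,\xi, \tag{1}$$

where $\xi$ is standard normal and is drawn anew every time. In terms of the standardised distance $\rho=2ar$ of [1], the noise strength at the point being evaluated is

$$S(r)=\sum_{j=\beta}^{\alpha}\zeta_j\rho^j,\qquad 0\le\beta\le\alpha,\quad \zeta_j\ge0,\quad \zeta_\beta,\zeta_\alpha>0 .$$

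Thus $S$ is nondecreasing and convex, $rS'(r)\le\alpha S(r)$, and $S(kr)\le k^\alpha S(r)$ for $k\ge1$.

Case A is $\beta\le2\le\alpha$, case B is $\alpha\le1$, and case C is $\beta\ge3$. The *effective noise level* $\zeta=\inf_{r>0}S(r)/\rho^2$ is positive exactly in case A. For quadratic noise it is the noise level of [1], and for uniform plus cubic noise it equals $3(\zeta_0\zeta_3^2/4)^{1/3}$. In case A define

$$\nu=\inf_{r>0}\frac{S(r)}{ar^2}=\frac{4d\zeta}{N},\qquad Q=\frac{\nu^{-2}+1}{N}=\frac{N}{16d^2\zeta^2}+\frac1N. \tag{2}$$

An *algorithm* chooses each point $\mathbf x_t\in\mathbb R^N$ as a measurable function of the earlier results and a random seed. It may know $F$ and everything else but the instance. Let $T(F)$ be the least $T$ such that some algorithm, on every instance, achieves $\max_{t\le T}f(\mathbf x_t)\ge F$ with probability at least $2/3$. Define $T_{\rm cmp}(F)$ in the same way for algorithms that evaluate points in pairs and learn only which of the two results is larger.

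Two elementary facts connect fitness with knowledge of the axis. First, as $(L-2ar^2)^2\ge0$,

$$f(\mathbf x)\le\frac{L^2}{4ar^2}. \tag{3}$$

Second, for large $F$,

$$\|\mathbf v-\mathbf u\|\le\frac1{4\sqrt{aF}}\quad\Longrightarrow\quad f(2F\mathbf v)\ge F, \tag{4}$$

because at that point $L\ge2F-O(\sqrt F)$ and $ar^2\le F/4+O(\sqrt F)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. Constants $C_1$, $C_2$ and the symbols $O$ and $o$ may depend on the parameters of the problem, but not on the instance. The standard normal distribution function is $\Phi$.

### 2.2. Some Results on Hardy's Inequality

Let $m\ge3$, and let $M$ be either an $m$-dimensional sphere of radius $\varrho$ in a Euclidean space, or the space $\mathbb R^m$ itself with $\varrho=\infty$. For a compactly supported $C^1$ function $\phi$ on $M$ with $\int\phi^2=1$, define the *energy*

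$$\mathcal E(\phi)=4\int_M\|\nabla\phi\|^2+\frac{m(m-2)}{\varrho^2}.$$

The first term is the Fisher information of the density $\phi^2$. The second is the curvature term of the conformal Laplacian.

A point $\mathbf z$ of the ambient space cuts $M$, up to a null set, into $(m-1)$-dimensional spheres on each of which the distance from $\mathbf z$ is constant. For $M=\mathbb R^m$ these *slices* are the spheres centred at $\mathbf z$. Otherwise they are the spheres of latitude about the line through the centre of $M$ and the projection of $\mathbf z$ onto the affine hull of $M$. If those two points coincide, any axis is used. Let $\varrho_1(\mathbf y)$ be the radius of the slice through $\mathbf y$, and let $\phi'$ be the derivative with respect to arc length normal to the slices.

The following lemma is Hardy's inequality [8] together with its known spherical form. The proof is included for completeness.

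LEMMA 1. *With the above notation,*

$$(m-2)^2\int_M\frac{\phi^2}{\varrho_1^2}\le4\int_M\phi'^2+\frac{m(m-2)}{\varrho^2}.$$

*Proof.* For $M=\mathbb R^m$, integration by parts along each ray from $\mathbf z$ gives

$$0\le\int_0^\infty\Big(2\phi'+\frac{m-2}{s}\phi\Big)^2s^{m-1}\,ds=\int_0^\infty\Big(4\phi'^2-\frac{(m-2)^2}{s^2}\phi^2\Big)s^{m-1}\,ds .$$

For a sphere, scale to $\varrho=1$ and let $\omega$ be the polar angle, so that $\varrho_1=\sin\omega$. Along each meridian,

$$\begin{aligned}0&\le\int_0^\pi\big(2\phi'+(m-2)\phi\cot\omega\big)^2\sin^{m-1}\omega\,d\omega\\&=\int_0^\pi\Big(4\phi'^2+m(m-2)\phi^2-\frac{(m-2)^2}{\sin^2\omega}\phi^2\Big)\sin^{m-1}\omega\,d\omega .\end{aligned}$$

The boundary terms vanish as $m\ge3$. Integrating over all rays or meridians proves the claim. ∎

The next lemma shows that a bound of this kind survives a number of exact, adaptively chosen distance measurements that is almost as large as the dimension.

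LEMMA 2. *Let $\mathbf Y$ have density $\phi^2$ on $M$, and let $1\le k\le m-2$. Let $\mathbf z_1,\dots,\mathbf z_k$ be points such that each $\mathbf z_j$ is a measurable function of the distances $\|\mathbf Y-\mathbf z_i\|$ with $i<j$. Let $D$ be the radius of the smallest ball that contains $\{\mathbf y\in M:\|\mathbf y-\mathbf z_k\|=\|\mathbf Y-\mathbf z_k\|\}$. Then*

$$\mathrm E\big[D^{-2}\big]\le\frac{\mathcal E(\phi)}{(m-1-k)^2}.$$

*Proof.* Use induction on $k$, and cut $M$ by $\mathbf z_1$. For $k=1$ the set in question contains the slice through $\mathbf Y$. Hence $D\ge\varrho_1(\mathbf Y)$, and Lemma 1 applies.

For $k>1$, condition on the slice $M'$ that contains $\mathbf Y$. This fixes $\mathbf z_2$. The conditional density of $\mathbf Y$ is $\phi_{M'}^2$, where $\phi_{M'}$ is the normalised restriction of $\phi$. Replacing $M$ by $M'$ does not increase $D$. The induction hypothesis for $m-1$ and $k-1$ therefore gives

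$$\mathrm E\big[D^{-2}\mid M'\big]\le\frac{\mathcal E(\phi_{M'})}{(m-1-k)^2}.$$

The squared gradient along the slices is $\|\nabla\phi\|^2-\phi'^2$. Averaging over the slices yields

$$\mathrm E\big[\mathcal E(\phi_{M'})\big]=4\int_M\big(\|\nabla\phi\|^2-\phi'^2\big)+(m-1)(m-3)\int_M\frac{\phi^2}{\varrho_1^2}.$$

As $(m-1)(m-3)\le(m-2)^2$, this is at most $\mathcal E(\phi)$ by Lemma 1. ∎

## 3. Lower Bounds for Arbitrary Algorithms

In this section the instance is drawn at random, and the Fisher information of its posterior distribution is followed over time. The use of that quantity is familiar from the van Trees inequality [7]. Here Lemma 2 turns it into a closed recursion: the information limits how close to the axis the algorithm can sample, and that in turn limits the growth of the information.

### 3.1. Accumulated Fisher Information

Let $\mathbf u$ be uniformly distributed. Let $\mathbf o$ be independent of $\mathbf u$ with density $\chi^2$, where $\chi\ge0$ is smooth and supported in the unit ball. It suffices to bound the average probability of success, and the seed can therefore be fixed.

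To avoid singularities on the axis, choose numbers $\delta_t>0$. In the $t$th evaluation replace $S(r)$ by $\tilde S=S(\tilde r)$, where $\tilde r=r$ for $r\ge\delta_t$ and $\tilde r=(r^2+\delta_t^2)/(2\delta_t)$ otherwise. Then $\tilde r$ is a $C^1$ function of $r^2$, with $\tilde r\ge\max(r,\delta_t/2)$ and $0\le d\tilde r/dr\le1$. All expectations in this section refer to this regularised process.

Let $\phi_t$ be the square root of the joint density of $\mathbf o$, $\mathbf u$, and the first $t$ results. It is $C^1$ in $(\mathbf o,\mathbf u)$. Fix $H>0$ and write $\nabla=(\nabla_{\mathbf u},\,HP\nabla_{\mathbf o})$, where $\nabla_{\mathbf u}$ is the gradient on the unit sphere. With $L_t=L(\mathbf x_t)$ and $r_t=r(\mathbf x_t)$, define

$$J_t=(N-1)(N-3)+4\int\|\nabla\phi_t\|^2,\qquad W_t=\frac{L_t^2+r_t^2+H^2}{r_t^2},$$

where the integral extends over all arguments of $\phi_t$. Notice that $J_0$ is finite and independent of the algorithm and of the $\delta_t$.

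If driven by the same noise variables, the original and the regularised process agree unless $r_t<\delta_t$ for some $t$. By Eq. (3) and Markov's inequality, the original process thus succeeds within $T$ evaluations with probability at most

$$\sum_{t=1}^T\Big(\frac1{4aF}+\frac{\delta_t^2}{H^2}\Big)\mathrm E[W_t]. \tag{5}$$

Finally, let $h=1/(2a)$ and

$$K(r)=\Big(\frac{2ar^2}{S(r)}\Big)^2+2\Big(\frac{rS'(r)}{S(r)}\Big)^2,\qquad K_t=\sup_{r\ge\delta_t/2}K(r).$$

The two terms of $K$ measure the information about $\ln r$ that is carried by the mean and by the variance of an evaluation.

LEMMA 3. *For $t\ge0$ and $1\le k\le N-3$,*

$$\mathrm E[W_{t+k}]\le\frac{J_t}{(N-2-k)^2}. \tag{6}$$

*For $t\ge1$, if $K_1,\dots,K_t$ are finite, then*

$$J_t\le J_{t-1}+(1+h/H)^2K_t\,\mathrm E[W_t]. \tag{7}$$

*Proof.* To prove Eq. (6), condition on the first $t$ results. Also condition on the later noise variables, which are independent of those results and of the instance. Lemma 2 is applied twice, with $m=N-1$.

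First, condition in addition on $\mathbf u$ and $\mathbf u\cdot\mathbf o$. Take $M=\mathbf u^\perp$, $\mathbf Y=P\mathbf o$, and $\mathbf z_j=P\mathbf x_{t+j}$. Then $L_{t+j}$ is known and $r_{t+j}=\|\mathbf Y-\mathbf z_j\|$. Each result is therefore determined by the distances measured up to that time, and $D=r_{t+k}$. The conditional density of $\mathbf Y$ is proportional to $\phi_t^2$. Applying Lemma 2 and averaging gives

$$\mathrm E\big[r_{t+k}^{-2}\big]\le\frac{4\int\|P\nabla_{\mathbf o}\phi_t\|^2}{(N-2-k)^2}.$$

Second, condition on $\mathbf o$ instead. Take for $M$ the unit sphere, and let $\mathbf Y=\mathbf u$ and $\mathbf z_j=\mathbf x_{t+j}-\mathbf o$, which is almost surely nonzero. As $\|\mathbf u-\mathbf z_j\|^2=1+\|\mathbf z_j\|^2-2L_{t+j}$, the distance determines $L_{t+j}$ and $r_{t+j}$, and with them the result. Now $D=r_{t+k}/\|\mathbf z_k\|$, and so

$$\mathrm E\bigg[\frac{L_{t+k}^2+r_{t+k}^2}{r_{t+k}^2}\bigg]\le\frac{(N-1)(N-3)+4\int\|\nabla_{\mathbf u}\phi_t\|^2}{(N-2-k)^2}.$$

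Adding $H^2$ times the first bound to the second proves Eq. (6).

For Eq. (7), let $\mathbf V_t=\nabla\ln\phi_t^2$, so that $J_t=(N-1)(N-3)+\mathrm E\|\mathbf V_t\|^2$. Differentiating the Gaussian likelihood of the $t$th result gives

$$\mathbf V_t-\mathbf V_{t-1}=\xi_t\frac{\nabla f}{\tilde S}+(\xi_t^2-1)\frac{\nabla\tilde S}{\tilde S}.$$

Given the instance and the earlier results, this increment has mean zero and second moment $(\|\nabla f\|^2+2\|\nabla\tilde S\|^2)/\tilde S^2$. At a fixed point $\mathbf x$,

$$\nabla L=(\mathbf w,\mathbf 0),\qquad\nabla r^2=-2(L\mathbf w,H\mathbf w),\qquad\nabla f=2a\big((L+h)\mathbf w,H\mathbf w\big).$$

Using $r\le\tilde r$ and $d\tilde r/dr\le1$, the second moment is at most

$$K(\tilde r_t)\,\frac{(|L_t|+h)^2+H^2}{r_t^2}\le K_t(1+h/H)^2W_t.$$

By Eq. (6) with $k=1$ and induction on $t$, all terms are square integrable. The increment is thus orthogonal to $\mathbf V_{t-1}$, and Eq. (7) follows. ∎

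### 3.2. Number of Evaluations

For $1\le k\le N-3$ let

$$\Sigma_k=\sum_{i=1}^k\frac1{(N-2-i)^2}\le\frac2{N-2-k}\le2 .$$

THEOREM 1. *Consider the problem of Section 2.1, with $N\ge4$.*

*(A) If $\beta\le2\le\alpha$, then with $K^*=\sup_{r>0}K(r)$,*

$$\liminf_{F\to\infty}\frac{T(F)}{\ln F}\ge\max_{1\le k\le N-3}\frac{k}{\ln(1+K^*\Sigma_k)}\ge\frac{cN}{\ln(1+Q)}. \tag{8}$$

*For any $\eta>0$, the constant in Eq. (8) can be taken to be $1-\eta$ if $N$ and $Q$ exceed a bound that depends only on $\eta$ and $\alpha$. Furthermore,*

$$\liminf_{F\to\infty}\frac{T_{\rm cmp}(F)}{\ln F}\ge cN\Big(1+\frac1Q\Big). \tag{9}$$

*(B) If $\alpha\le1$, then $T(F)\ge N-2$ for all large $F$.*

*(C) If $\beta\ge3$, then $T(F)\ge(N-3-o(1))\ln\ln F/\ln(\beta-1)$.*

The three parts are proved in turn.

#### 3.2.1. *Quadratic and Mixed Noise*

In case A, $K^*\le4\nu^{-2}+2\alpha^2\le2\alpha^2NQ$. Divide the evaluations into blocks of length $k$, and let $\Gamma=1+(1+h/H)^2K^*\Sigma_k$. By Lemma 3, $J_{(j+1)k}\le\Gamma J_{jk}$, and hence

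$$\sum_{t\le jk}\mathrm E[W_t]\le2jJ_0\Gamma^j.$$

This bound does not depend on the $\delta_t$, which can therefore be sent to zero in Eq. (5). The probability of success within $j$ blocks is at most $jJ_0\Gamma^j/(2aF)$. It tends to zero if $j\le(1-\eta)\ln F/\ln\Gamma$. Letting $\eta\to0$ and $H\to\infty$ proves the first inequality in Eq. (8).

The choice $k=\lfloor(N-2)/2\rfloor$ has $k\ge N/5$ and $\Sigma_k\le8/N$. As $\ln(1+16\alpha^2Q)\le16\alpha^2\ln(1+Q)$, the second inequality follows. For large $N$, the choice $k=N-2-\lceil\eta N/2\rceil$ gives the bound

$$\frac{(1-\eta/2)N-3}{\ln(1+8\alpha^2Q/\eta)},$$

which is at least $(1-\eta)N/\ln(1+Q)$ if $N$ and $Q$ are large.

For comparison algorithms, Eq. (8) gives the lower bound $cN/Q$. The term $cN$ comes from the counting argument of [15]. With the seed fixed, at most $2^{n+1}$ different points can occur in the first $n$ comparisons. By Eq. (3), a fixed point $\mathbf x$ has fitness at least $F$ only if the sine of the angle between $\mathbf u$ and $\mathbf x-\mathbf o$ is at most $(4aF)^{-1/2}$. That event has probability $O(F^{-(N-1)/2})$, uniformly in $\mathbf x$. Success thus requires $n\ge\frac{N-1}2\log_2F-O(1)$, and Eq. (9) follows.

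#### 3.2.2. *Subquadratic Noise*

By Eq. (6) with $t=0$, the sum of the $\mathrm E[W_t]$ over $t\le N-3$ is at most $2J_0$. By Eq. (5) with $\delta_t\to0$, the probability of success within $N-3$ evaluations is $O(1/F)$.

#### 3.2.3. *Superquadratic Noise*

Let $H=1$, $k=N-3$, and $\Lambda=\ln F$, with $F$ so large that $\Lambda\ge J_0$. Define

$$b_0=\Lambda,\qquad b_{j+1}=(C_1\Lambda b_j)^{\beta-2}\,b_j,$$

and use $\delta_t^{-2}=\Lambda b_j$ for $jk<t\le(j+1)k$. In that block $K_t=O((\Lambda b_j)^{\beta-2})$. If $C_1\ge1$ is large enough, then Lemma 3 gives $J_{jk}\le b_j$ by induction. The block therefore contributes at most $b_j/(2aF)+2/\Lambda$ to Eq. (5).

The recursion has the solution $C_1\Lambda b_j=(C_1\Lambda^2)^{(\beta-1)^j}$. For fixed $\eta>0$ and $j\le(1-\eta)\ln\Lambda/\ln(\beta-1)$, it follows that

$$\ln b_j\le\Lambda^{1-\eta}\ln(C_1\Lambda^2)=o(\ln F).$$

There are $O(\ln\Lambda)$ such blocks, so their total contribution tends to zero. As $\eta$ is arbitrary, this completes the proof of Theorem 1. ∎

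## 4. Algorithms that Attain the Bounds

This section proves the following counterpart of Theorem 1. All of the algorithms estimate $\mathbf u$ and then take the long step of Eq. (4).

THEOREM 2. *Consider the problem of Section 2.1, with $N\ge4$.*

*(A) If $\beta\le2\le\alpha$, then*

$$\limsup_{F\to\infty}\frac{T(F)}{\ln F}\le\frac{CN}{\ln(1+Q)},\qquad\limsup_{F\to\infty}\frac{T_{\rm cmp}(F)}{\ln F}\le CN\Big(1+\frac1Q\Big). \tag{10}$$

*For any $\eta>0$, the first constant can be taken to be $1+\eta$ if $N$ and $Q$ exceed a bound that depends only on $\eta$ and $\alpha$.*

*(B) If $\alpha\le1$, then $T(F)\le N+2$ for all large $F$.*

*(C) If $\beta\ge3$, then $T(F)\le2N\ln\ln F/\ln(\beta-1)+O(1)$.*

### 4.1. Initialisation

Any fixed accuracy can be obtained at a cost that is independent of $F$.

LEMMA 4. *For every $\delta>0$, a fixed number of comparisons suffices to find, with probability at least $0.9$ on every instance, a point $\hat{\mathbf o}$ and a unit vector $\hat{\mathbf u}$ with*

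$$r(\hat{\mathbf o})\le\delta,\qquad\|\hat{\mathbf u}-\mathbf u\|\le\delta. \tag{11}$$

*Proof.* Fitness differences depend only on the parameter $(\mathbf p,\mathbf u)$, where $\mathbf p=P\mathbf o$. They do so continuously, and the parameter ranges over a compact set. Any two distinct parameters rank some pair of points in strictly opposite ways. If $\mathbf u\ne\mathbf u'$, take the points $s\mathbf u$ and $s\mathbf u'$ with $s$ large. Otherwise take $\mathbf p$ and $\mathbf p'$.

By compactness there are a margin $\gamma>0$ and finitely many pairs of points such that any two parameters at distance at least $\delta$ rank one of the pairs in opposite ways, both with fitness differences of at least $\gamma$. Compare every pair repeatedly and take majority votes. The noise at these points is bounded. With enough repetitions, all pairs whose true difference is at least $\gamma$ are thus ranked correctly with probability at least $0.9$.

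Return as $(\hat{\mathbf o},\hat{\mathbf u})$ any parameter that agrees with the votes on all pairs for which its own difference is at least $\gamma$. The true parameter qualifies, and none at distance $\delta$ or more from it does. ∎

### 4.2. Quadratic and Mixed Noise

Choose $R>0$ such that $\tau=S(R)\le2\nu aR^2$. By the definition of $\nu$,

$$S(r)\ge\frac{r^2}{2R^2}\,\tau\qquad\text{for all }r. \tag{12}$$

Call a point *good* if $r\le R$ and *lost* if $r>2R$. The algorithm alternates descent toward the axis with extrapolation along it, as in the ravine method of Gelfand and Tsetlin [6]. Errors are undone by backtracking, an idea due to Feige et al. [5].

For $0<p\le0.1$ and $g>1$, two subroutines are required.

- A *test* accepts a good point, and rejects a lost point, each with probability at least $1-p$.
- A *descent* moves a point $\mathbf x$ orthogonally to $\hat{\mathbf u}$. If $\mathbf x$ is not lost, then its result $\mathbf x'$ satisfies $r(\mathbf x')\le R/(2g)$ with probability at least $1-p$.

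LEMMA 5. *Suppose that, whenever Eq. (11) holds with sufficiently small $\delta$, a test and a descent can be carried out with a total of at most $n$ evaluations. Then*

$$\limsup_{F\to\infty}\frac{T(F)}{\ln F}\le\frac{n+2}{2(1-5p)\ln g}.$$

*If both use only comparisons, then the same bound holds for $T_{\rm cmp}$.*

*Proof.* Apply Lemma 4 with a small $\delta\le\min(1/2,R/(2g))$, and assume that Eq. (11) holds. Maintain a stack of points. Its bottom element, at level $0$, is the good point $\hat{\mathbf o}+\hat{\mathbf u}$ and is never removed. A round consists of the following steps.

1. Test the top point. If it is rejected, remove it (unless it is the bottom element) and end the round.
2. Otherwise apply the descent to obtain $\mathbf x'$, and push $\mathbf x''=\hat{\mathbf o}+g(\mathbf x'-\hat{\mathbf o})$.
3. Evaluate $2F\mathbf v$, where $\mathbf v=(\mathbf x''-\hat{\mathbf o})/\|\mathbf x''-\hat{\mathbf o}\|$.

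A round costs at most $n+2$ evaluations. If the descent succeeds, then $r(\mathbf x'')\le R/2+g\delta\le R$, so the new point is good.

Let $Z$ be the number of good points on the stack minus the number of other points. A round changes $Z$ by at most one. Given the past, it increases $Z$ with probability at least $1-2p$:

- If the top point is good, then acceptance followed by a successful descent increases $Z$.
- If it is lost, then rejection increases $Z$.
- If it is neither, then both of these outcomes increase $Z$.

By Azuma's inequality, after $i$ rounds $Z\ge(1-5p)i+1$ with probability tending to one as $i\to\infty$. The stack then contains a good point at some level $j\ge(1-5p)i$.

Every point $\mathbf x$ at level $j$ satisfies $\hat{\mathbf u}\cdot(\mathbf x-\hat{\mathbf o})=g^j$. If it is good, then also $\|P(\mathbf x-\hat{\mathbf o})\|\le2R$. Its vector $\mathbf v$ thus has $\|P\mathbf v\|\le2Rg^{-j}$ and $\hat{\mathbf u}\cdot\mathbf v>0$. For large $j$ this implies $\|\mathbf v-\mathbf u\|\le4Rg^{-j}$. By Eq. (4), $\ln F/(2(1-5p)\ln g)+O(1)$ rounds suffice. The overall probability of success is at least $0.9-o(1)$. ∎

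#### 4.2.1. *The Test*

Compare $\mathbf x+\tau\hat{\mathbf u}$ with $\mathbf x$ repeatedly, and accept if the former wins at least a fraction $0.725$ of the comparisons.

If $\mathbf x$ is good, then the fitness difference is $\tau+O(\delta)$ and the standard deviation of the observed difference is at most $\sqrt2\tau+O(\delta)$. As $\Phi(1/\sqrt2)>0.76$, the probability of a win exceeds $0.75$ for small $\delta$.

If $\mathbf x$ is lost, then by the concavity of $f$ the fitness difference is at most $\tau(1+2ar\delta)$. The standard deviation is at least $S(r)$. By Eq. (12) their ratio is at most $1/2+2aR\delta$. As $\Phi(1/2)<0.692$, the probability of a win is below $0.7$ for small $\delta$.

By Hoeffding's inequality, $C\ln(1/p)$ evaluations suffice for the test.

#### 4.2.2. *Descent Using Fitness Values*

Let $\mathbf e_1,\dots,\mathbf e_{N-1}$ be an orthonormal basis of $\hat{\mathbf u}^\perp$. Using $N$ evaluations, set

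$$\mathbf x'=\mathbf x+\sum_{i=1}^{N-1}\frac{f_\epsilon(\mathbf x+R\mathbf e_i)-f_\epsilon(\mathbf x)+aR^2}{2aR}\,\mathbf e_i .$$

Suppose that $\mathbf x$ is not lost. Without noise and for $\hat{\mathbf u}=\mathbf u$, the $i$th coefficient is $-\mathbf w\cdot\mathbf e_i$ and $\mathbf x'$ lies on the axis. The error in $\hat{\mathbf u}$ contributes $O(\delta)$ to $r(\mathbf x')$. The noise contributes a vector whose mean squared length is at most

$$\frac{2N\,S(3R)^2}{(2aR)^2}\le CN\nu^2R^2.$$

For small $\delta$, Markov's inequality thus gives $r(\mathbf x')\le C\nu R\sqrt{N/p}$ with probability at least $1-p$.

If $Q\ge1$, then $1/(N\nu^2)\ge3Q/4$. For a small enough $c\le1$, one may therefore take $g^2=cpQ$, provided that this exceeds one. Lemma 5 then yields

$$\limsup_{F\to\infty}\frac{T(F)}{\ln F}\le\frac{N+C\ln(1/p)}{(1-5p)\ln(cpQ)}. \tag{13}$$

With $p=0.1$, this proves the first bound in Eq. (10) for all $Q$ above a constant. With $p$ small in terms of $\eta$, it gives the constant $1+\eta$ for large $N$ and $Q$.

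#### 4.2.3. *Descent Using Comparisons*

Let $p=0.1$ and $g=3/2$. The descent consists of 16 steps of length $R/8$. The direction of each step is a signed average of mirrored mutations, in the manner of evolutionary gradient search [3] and of one-bit estimation [13]. Assume at first that $\hat{\mathbf u}=\mathbf u$. If the initial point is not lost, then $r\le4R$ throughout.

Draw $\mathbf e$ uniformly from the unit sphere of $\hat{\mathbf u}^\perp$, and let $\mathbf y_\pm=\mathbf x\pm6R\mathbf e$. With $q=\mathbf w(\mathbf x)\cdot\mathbf e$, the distances of these points from the axis satisfy

$$r_\pm^2=r^2+36R^2\pm12Rq,\qquad 2R\le r_\pm\le10R .$$

At most two comparisons are used to obtain a score $B\in[-1,1]$ with $\mathrm E[B\mid\mathbf e]=-\psi(q)$, where $\psi$ is odd and

$$\psi(q)\ge c\min\Big(1,\frac{q}{R\min(\nu,1)}\Big)\qquad\text{for }q\ge0. \tag{14}$$

If $\nu\le1$, let $B=1$ if $\mathbf y_+$ beats $\mathbf y_-$, and $B=-1$ otherwise. Then

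$$\psi(q)=2\Phi\bigg(\frac{24aRq}{\sqrt{S(r_+)^2+S(r_-)^2}}\bigg)-1,$$

and Eq. (14) follows from $S(r_\pm)\le2\cdot10^\alpha\nu aR^2$.

If $\nu>1$, the noise strength itself serves as the signal. Let $B=B_+-B_-$, where $B_\pm$ is the indicator of $\mathbf y_\pm+\tau\hat{\mathbf u}$ beating $\mathbf y_\pm$. Then

$$\psi(q)=\pi(r_-)-\pi(r_+),\qquad\text{where }\ \pi(r)=\Phi\Big(\frac{\tau}{\sqrt2\,S(r)}\Big).$$

On $[2R,10R]$ it holds that $2\tau\le S\le10^\alpha\tau$ and, by convexity, that $S'\ge(S(2R)-S(R))/R\ge\tau/R$. Hence $-\pi'\ge c/R$ on that interval. For $q\ge0$ moreover $r_+-r_-=24Rq/(r_++r_-)\ge q$, and Eq. (14) follows again.

Now suppose that $r\ge R/8$. By rotational symmetry about $\mathbf w$,

$$\mathrm E[B\mathbf e]=-\kappa\,\mathbf w/r,\qquad\text{where }\ \kappa=\mathrm E[q\psi(q)]/r.$$

As $\mathrm E[q^2]=r^2/(N-1)$ and $\mathrm E[q^4]\le3\,\mathrm E[q^2]^2$, the Paley–Zygmund inequality shows that $|q|\ge r/(2\sqrt N)$ with probability at least $3/16$. Together with Eq. (14) and $\max(\nu^{-2},1)/N\ge Q/2$, this gives

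$$\kappa^2\ge c\min(1,Q)/N.$$

Let $\mathbf G$ be the mean of $\lambda$ independent copies of $B\mathbf e$, and take the step in the direction of $\mathbf G$ (or stay if $\mathbf G=\mathbf 0$). By Chebyshev's inequality, $\|\mathbf G-\mathrm E\mathbf G\|\le\kappa/20$ except with probability $400/(\lambda\kappa^2)$. That probability is at most $p/32$ for $\lambda=\lceil CN(1+1/Q)\rceil$. The direction of the step is then within $1/10$ of $-\mathbf w/r$, and $r$ decreases by at least $9R/80$.

If instead $r<R/8$, then any step leaves $r\le R/4$. Starting from $r\le2R$, the 16 steps therefore end with $r\le R/4$ with probability at least $1-p/2$.

It remains to allow for $\hat{\mathbf u}\ne\mathbf u$. Choose a rotation $U$ with $U\mathbf u=\hat{\mathbf u}$ and $\|U-I\|\le\delta$. Couple the actual descent with the ideal one by applying $U$ to all displacements from the initial point. These displacements are bounded, and all points evaluated by the ideal descent have $r\in[2R,10R]$. As $\delta\to0$, the probabilities of a win in corresponding comparisons thus differ by $o(1)$ uniformly. The number of comparisons is fixed. For small $\delta$, all outcomes therefore agree with probability at least $1-p/2$. With probability at least $1-p$, the actual descent ends with $r\le R/4+2R\delta\le R/3=R/(2g)$.

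Lemma 5 now gives the second bound in Eq. (10). For $Q$ below a constant, that bound implies the first one, because $T\le T_{\rm cmp}$ and $(1+1/Q)\ln(1+Q)\le1+Q$. Part (A) is proved.

### 4.3. Subquadratic Noise

As remarked by Shamir [14], distant samples reveal a quadratic form if the noise grows slowly. For $\alpha\le1$ and $s\to\infty$,

$$1+\frac{f_\epsilon(s\mathbf v)}{as^2}\to(\mathbf u\cdot\mathbf v)^2$$

in probability, uniformly over instances and unit vectors $\mathbf v$. Use this for the first $N-1$ coordinate vectors and for one uniformly random unit vector $\mathbf v$. Let $\hat{\mathbf u}$ be a unit vector that minimises the largest discrepancy from the $N$ measured values. Given $\eta>0$, for large $s$ it holds with probability at least $0.9$ that $|\hat u_i|$ is within $\eta$ of $|u_i|$ for all $i\le N$, and that $|\hat{\mathbf u}\cdot\mathbf v|$ is within $\eta$ of $|\mathbf u\cdot\mathbf v|$.

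Then $\|\hat{\mathbf u}-\mathbf u'\|\le\sqrt N\eta$ for some $\mathbf u'$ that is obtained from $\mathbf u$ by changing signs of coordinates. Moreover, $|(\mathbf u'\pm\mathbf u)\cdot\mathbf v|\le(1+\sqrt N)\eta$ for one choice of sign. There are at most $2^{N+1}$ vectors $\mathbf y$ of the form $\mathbf u'\pm\mathbf u$. For some $\gamma>0$ that depends only on $N$, all of them satisfy $|\mathbf y\cdot\mathbf v|\ge\gamma\|\mathbf y\|$ with probability at least $0.9$.

With probability at least $0.8$, one of $\pm\hat{\mathbf u}$ is thus within $O(\eta)$ of $\mathbf u$. Choose $\eta$ small enough for Eq. (4) and evaluate $\pm2F\hat{\mathbf u}$. The total is $N+2$ evaluations, which proves part (B).

### 4.4. Superquadratic Noise

The gradient of $f$ at $\mathbf x$ is $\mathbf u-2a\mathbf w$, so a gradient step with factor $1/(2a)$ ends exactly on the axis. Suppose that $r(\mathbf x^{(j)})\le s_j\le1$. Estimate the gradient at $\mathbf x^{(j)}$ by central differences with spacing $s_j$, at a cost of $2N$ evaluations. As $f$ is quadratic, the error $\boldsymbol\Delta_j$ of the estimate $\mathbf G_j$ is due to noise alone, and $\mathrm E\|\boldsymbol\Delta_j\|=O(s_j^{\beta-1})$. Set

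$$\mathbf x^{(j+1)}=\mathbf x^{(j)}+\frac{\mathbf G_j}{2a},\qquad s_{j+1}=C_2\,2^js_j^{\beta-1}.$$

If $C_2\ge1$ is large enough, then $\|\boldsymbol\Delta_j\|\le2as_{j+1}$ except with probability $2^{-j}/20$. In that event $r(\mathbf x^{(j+1)})\le s_{j+1}$ and $\|\mathbf G_j-\mathbf u\|\le2a(s_j+s_{j+1})$.

For a sufficiently small constant $s_0$,

$$\ln\frac1{s_j}=(\beta-1)^j\bigg(\ln\frac1{s_0}-\sum_{i<j}\frac{\ln(C_22^i)}{(\beta-1)^{i+1}}\bigg)\ge(\beta-1)^j.$$

Obtain $\mathbf x^{(0)}$ from Lemma 4 with $\delta=s_0$. With probability at least $0.8$ no stage fails. Then $\|\mathbf G_j-\mathbf u\|\le4a/F$ for $j=\lceil\ln\ln F/\ln(\beta-1)\rceil$, and Eq. (4) completes the proof of Theorem 2. ∎

## 5. Conclusions and Outlook

The bounded progress rates and the noise thresholds found in [1] are properties of the strategies studied there. With the ridge and noise parameters known, exponential progress is possible at every noise level. For quadratic and mixed noise, nothing faster than exponential progress is possible, and the optimal number of evaluations per unit of $\ln F$ passes through three regimes:

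- For $d\zeta\le\sqrt N$ it is of order $N/\ln(1+N/(d\zeta)^2)$. In the scaling of [1], where $d$ and the $\zeta_j$ are fixed and $N$ grows, it is $(1+o(1))N/\ln N$ regardless of the noise level.
- For $\sqrt N\le d\zeta\le N$ it is of order $(d\zeta)^2$.
- For $d\zeta\ge N$ it is of order $N^2$. Further noise does not change that order, because the axis can be located from the noise strength alone.

In the last two regimes, pairwise comparisons are as good as fitness values up to a constant factor.

The results have several limitations. The limit $F\to\infty$ is taken first, and the cost of the initialisation has not been estimated. The algorithms rely on knowledge of the model and on the axis being straight. Their purpose is to show that the lower bounds are tight. In case A the leading constant has been found only for large $N$ and $Q$, and in case C a gap remains between the factors $N-3$ and $2N$. Finally, it remains to be seen how close a general purpose strategy such as the CMA-ES comes to the limit in Eq. (8).
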